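# The Exact Sample Complexity of Basis Pursuit on a Given Boolean Polynomial

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $f:\{-1,1\}^n\to\mathbb R$ be a polynomial with $s$ monomials. Negahban and Shah proposed learning $f$ from uniform random samples by minimizing the $\ell_1$ norm of the Fourier coefficients. We determine how many samples this program needs for each individual $f$. Whenever $s\le 2^{n/(1+\ln 2)}$, recovery has a sharp threshold at $\ln(2^n/s)/(\ln 2-\mathrm{Cap}(f))$ samples. Here $\mathrm{Cap}(f)$ is the capacity of the channel that receives a signed monomial of $f$ and returns one random labeled example of it. The exponent $1/(1+\ln2)$ is optimal. The threshold lies between $s\log_2(2^n/s)$, which is attained by conjunctions, and the Gaussian value $2s\ln(2^n/s)$. It is asymptotic to the Gaussian value if and only if the normalized signed additive energy of the monomials tends to zero.**

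## I. Introduction.

A polynomial on the Boolean cube has $N=2^n$ possible monomials, and each labeled sample gives one linear equation in their coefficients. Motivated by the junta problem, Negahban and Shah [1] showed that the solution of least $\ell_1$ norm, known as basis pursuit, recovers an $s$-sparse polynomial from $4096s^2n$ uniform samples.

This guarantee sees the polynomial only through $s$. However, the monomials form a group, and those of a junta typically satisfy many multiplicative relations. Consider the three juntas

$$\tfrac14(1+x_1)(1+x_2),\qquad x_1+x_2+x_3+x_4,\qquad \tfrac12(x_1+x_2+x_3-x_1x_2x_3).\tag{1}$$

They are a conjunction, a linear function and a majority, and each has four monomials. Are they equally hard for basis pursuit? More generally, which property of $f$ determines the number of samples it needs?

Earlier work gives the right order of magnitude. For a fixed $f$, $O(sn)$ samples suffice by Candès and Plan [2], following Candès, Romberg and Tao [3]. Haviv and Regev [4] showed that every learner needs $\Omega(s\log(N/s))$ samples on some $s$-sparse function. For recovering all $s$-sparse polynomials from one sample, see the restricted isometry bounds in [5].

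Exact thresholds are known for Gaussian measurements. For $s\le N^\delta$ with $\delta<1$, the threshold is $(2+o(1))s\ln(N/s)$ for every signal [6], [7]. Experiments with random signals suggest that Hadamard matrices share the Gaussian transition [8]. Dudeja, Sen and Lu [9] proved a universality theorem for regularized regression with randomly signed designs. The closest result to ours is that of Chen, Zhang, Ji, Dong and Liu [10]. They establish the Gaussian threshold for subsampled Hadamard matrices when $s$ is proportional to $N$ and both the support and the signs are random. None of these results distinguishes the functions in (1).

### A. Summary of results.

We give a formula for the threshold of every polynomial with $s\le N^{0.59}$, with no assumption on its support, signs or coefficients. For the functions in (1), the thresholds are approximately

$$4n,\qquad 4.56\,n,\qquad 5.30\,n,$$

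whereas Gaussian measurements require about $5.55\,n$. The dependence on $f$ persists as $s$ grows, and we characterize the polynomials for which the Gaussian prediction is correct. Our lower bound holds for every $f$ with $s\le N^\delta$, for any fixed $\delta<1$.

*The idea of the proof.* Take a convex combination $u$ of the signed monomials of $f$. An unrelated monomial imitates $u$ on $m$ samples with probability about $e^{-mR}$, where $R$ is an entropy. If the number $Ne^{-mR}$ of imitators is much larger than $s$, they can be averaged to reproduce $u$ on the sample, and recovery fails. If it is much smaller than $s$ even for the most easily imitated $u$, that $u$ yields a dual certificate.

The same entropy governs convex hulls of independent random sign vectors in the work of Dyer, Füredi and McDiarmid [11]. Our columns are strongly dependent, and Parseval's identity takes the place of independence. We also use Riesz products, Maurey's empirical method [12], the golfing scheme of Gross [13] and the randomized Kaczmarz iteration [14]. Correcting only the coordinates that exceed a tolerance, as we do in Section IV-B, also appears in [15].

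## II. Setup and problem statement.

### A. Notations.

For a function on the cube, $\mathbb E$ and $\|\cdot\|_2$ refer to the uniform measure. Two parameters $\delta,\epsilon\in(0,1)$ are fixed throughout. Positive constants $c,C$, and those implicit in asymptotic notation, depend only on them and may change between occurrences. *With high probability* (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, uniformly in $f$.

For $|t|\le1$, let

$$\varphi(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{l\ge1}\frac{t^{2l}}{2l(2l-1)}.$$

Then $\varphi'=\operatorname{artanh}$ and $t^2/2\le\varphi(t)\le t^2\ln2$.

### B. Sparse polynomials.

The monomials $\chi_J(x)=\prod_{i\in J}x_i$, $J\subset[n]$, are orthonormal. The *signed monomials* form a group $\Gamma=\{\pm\chi_J\}$ of order $2N$. Let $S$ be the Fourier support of $f\ne0$, and let $s=|S|$. Absorbing the signs into the monomials, we write

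$$f=\sum_{j=1}^s\alpha_j\psi_j,\qquad \alpha_j>0,\quad\psi_j\in\Gamma .$$

Put $\psi(x)=(\psi_j(x))_{j\le s}$ and $\Gamma'=\{\pm\chi_J:J\notin S\}$. For a probability vector $a\in\mathbb R^s$, put $u_a=\sum_ja_j\psi_j$. Define

$$R(f)=\min_a\ \mathbb E\,\varphi(u_a),\qquad m^*(f)=\frac{\ln(N/s)}{R(f)}.\tag{2}$$

If $j$ has law $a$ and $X$ is an independent uniform point, the mutual information between $j$ and $(X,\psi_j(X))$ is $\ln2-\mathbb E\varphi(u_a)$. Thus $R(f)=\ln2-\mathrm{Cap}(f)$, where $\mathrm{Cap}(f)$ is the capacity, in nats, of the channel $j\mapsto(X,\psi_j(X))$.

### C. Observation model and problem statement.

We observe $f(x^1),\dots,f(x^m)$ at independent uniform points $x^i$. Let $A$ be the $m\times N$ matrix with entries $\chi_J(x^i)$, and let $A_S$ consist of its columns indexed by $S$. For a given $f$, we seek the value of $m$, up to a factor $1+o(1)$, at which the program below starts to succeed.

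## III. Results.

### A. Recovery algorithm.

We study the noiseless program of [1]:

$$\min_{\beta\in\mathbb R^N}\|\beta\|_1\quad\text{subject to}\quad (A\beta)_i=f(x^i),\quad 1\le i\le m.\tag{3}$$

It *recovers* $f$ if the Fourier coefficient vector of $f$ is its unique solution.

### B. Sample complexity.

**Theorem 1:** Let $f$ have $s$ monomials, where $1\le s\le N^\delta$.

(a) If $m\le(1-\epsilon)m^*(f)$, then w.h.p. (3) does not recover $f$.

(b) If $m\ge(1+\epsilon)\max\{m^*(f),\,s\ln s\}$, then w.h.p. (3) recovers $f$.

To locate $m^*(f)$, let $p=\frac1s\sum_j\psi_j$ and define the *normalized signed additive energy*

$$\mathcal E(f)=s\,\mathbb Ep^4=\frac{\#\{\psi_i\psi_j\psi_k\psi_l\equiv1\}-\#\{\psi_i\psi_j\psi_k\psi_l\equiv-1\}}{s^3},$$

where we count ordered quadruples. Since $|p|\le1$ and $\mathbb Ep^2=1/s$, we have $1/s\le\mathcal E(f)\le1$.

**Theorem 2:** For every $f\ne0$,

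$$1+\tfrac19\mathcal E(f)\ \le\ 2sR(f)\ \le\ 1+(2\ln2-1)\,\mathcal E(f).\tag{4}$$

In particular,

$$s\log_2(N/s)\le m^*(f)\le2s\ln(N/s).\tag{5}$$

Moreover, $R(f)=(\ln2)/s$ if and only if $\{\psi_1,\dots,\psi_s\}$ is a coset of a subgroup of $\Gamma$.

We draw three consequences.

*A sharp threshold.* Let $\delta_*=1/(1+\ln2)\approx0.5906$. If $s\le N^{\delta_*}$, then (5) gives $m^*(f)\ge s\ln s$. So recovery has a sharp threshold at $m^*(f)$ for every such $f$.

This exponent cannot be increased. The $\{0,1\}$-valued conjunction of $d=\lfloor\delta n\rfloor$ variables has $s=2^d$ and $m^*=s(n-d)$. Its matrix $A_S$ is injective only if the sample contains all $2^d$ patterns of those variables. By the coupon collector bound this takes $(1-o(1))s\ln s$ samples, which exceeds $m^*$ by a constant factor when $\delta>\delta_*$.

*Universality.* By (4), a sequence of polynomials with $s\le N^{\delta_*}$ has the Gaussian threshold $(2+o(1))s\ln(N/s)$ if and only if $\mathcal E(f)\to0$. On any support, independent random signs give an expected energy of at most $3/s$. Random signs therefore erase the effect of the support as $s\to\infty$. If the energy stays bounded away from zero, random examples beat Gaussian measurements by a constant factor.

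*The examples.* For the conjunction in (1), $R=(\ln2)/4$. For the linear function, symmetry and convexity show that the uniform $a$ is optimal, so $R=\frac18\ln2+\frac12\varphi(\frac12)$. For the majority, $|f|=1$ and $\mathbb E[u_af]=\frac12$ for all $a$. Jensen's inequality gives $R\ge\varphi(\frac12)$, with equality at $u_a=f/2$. These values give the thresholds in Section I-A.

## IV. Proof of Theorem 1.

The lemmas of this section and Theorem 2 are proved in the Appendix. Adding samples preserves recovery. We may therefore take $m$ to be the largest integer allowed in (a), or the smallest allowed in (b). In both cases $m=\Theta(sn)$ by (5).

For $\lambda\in\mathbb R^m$ and a scalar or vector valued function $h$, write $\lambda[h]=\sum_i\lambda_ih(x^i)$. We use the standard dual characterization of recovery [16, Theorem 4.30].

**Proposition 1:** Program (3) recovers $f$ if and only if $A_S$ is injective and some $\lambda\in\mathbb R^m$ satisfies

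$$\lambda[\psi]=\mathbf 1,\qquad \lambda[\chi]<1\quad\text{for all }\chi\in\Gamma'.\tag{6}$$

Both parts of the proof use the same mixture. Since $\varphi(t)/t^2$ extends to a positive continuous function on $[-1,1]$, the number $\omega=\inf_{0<t\le1}\varphi(\rho t)/\varphi(t)$ tends to $1$ as $\rho\uparrow1$. Fix $\rho\in[0.9,1)$ with $\omega^2\ge1-\epsilon/4$. Let $a$ minimize $\mathbb E\varphi(\rho u_a)$, and put

$$u=u_a,\qquad R_\rho=\mathbb E\varphi(\rho u),\qquad g=\operatorname{artanh}(\rho u),\qquad\theta=\mathbb E[gu].$$

Writing $R=R(f)$, we have

$$\omega R\le\omega\,\mathbb E\varphi(u)\le R_\rho\le R.\tag{7}$$

For $\chi\in\Gamma$, we also have the pointwise identities

$$\ln(1+\rho u\chi)=g\chi-\ln\cosh g,\qquad \ln\cosh g=\rho ug-\varphi(\rho u).\tag{8}$$

**Lemma 1:** We have $\mathbb Eu^2\le(2\ln2)/s$, $\max_ja_j=O(1/s)$ and $\theta=\Theta(1/s)$. Moreover, $\mathbb E[g\psi_j]=\theta$ for every $j$.

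### A. Failure below the threshold.

If $s=1$, then $m\le(1-\epsilon)n$. The evaluation homomorphism $\Gamma\to\{-1,1\}^m$ has a nontrivial kernel, so another signed monomial agrees with $\psi_1$ on the sample, and recovery fails. Assume from now on that $s\ge2$.

We would like to approximate a slightly enlarged copy of $u$ on the sample by an average of signed monomials. No enlargement is possible where $|u|=1$, so we first deal with the samples where $|u|$ is large.

*Step 1: conditioning on the large values.* Let $\Omega=\{x:|u(x)|>\rho\}$, let $q$ be its measure, and let $P=\{i:x^i\in\Omega\}$. Lemma 1 gives $q\le(\ln2)/0.81<7/8$ and $mq=O(n)$. On $\Omega$ we have $\varphi(u)\ge\omega\ln2$. Hence (7) yields

$$m\big(q\ln2+\mathbb E[\varphi(u)1_{\Omega^c}]\big)\le mR/\omega^2\le(1-\epsilon/2)\ln(N/s).\tag{9}$$

By Chebyshev's inequality, w.h.p. $\big||P|-mq\big|\le n^{2/3}$. In particular, $|P|\le n$.

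Also w.h.p., the points $x^i$, $i\in P$, are affinely independent when the cube is identified with $\mathbb F_2^n$. To see this, expose the samples in order. As long as at most $mq+n^{2/3}$ of them have fallen in $\Omega$, the next sample lies in the affine span of those with probability at most $2^{mq+n^{2/3}}/N$. By (9), $m$ times this probability is at most $e^{-cn}$. Affine independence means that $(\chi(x^i))_{i\in P}$ is uniform on $\{-1,1\}^P$ when $\chi$ is uniform on $\Gamma$.

Condition on $P$ and its points, assuming these properties. The other $m'=m-|P|$ points are independent and uniform on $\Omega^c$. Write $\mathbb E'$ for expectation under this law, whose density with respect to the uniform measure is at most $8$.

*Step 2: creating a gap below $1$.* Let $\tau=n^{-2}$ and start with $b=a$. While some $i\in P$ has $1-\tau<|u_b(x^i)|<1$, condition $b$ on the set $\{j:\psi_j(x^i)=\operatorname{sign}u_b(x^i)\}$. This set has $b$-mass greater than $1-\tau/2$, and $|u_b(x^i)|$ equals $1$ from then on. The process therefore ends within $n$ steps, with $\|a-b\|_1\le1/n$ and $b_j\le2a_j$. By Lemma 1,

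$$\|u_b-u\|_\infty\le1/n,\qquad\|u_b-u\|_2^2=O(1/(ns)).$$

Define

$$v=(1+\tau)u_b,\qquad P_0=\{i\in P:|u_b(x^i)|=1\},$$

$$H=\{\chi\in\Gamma:\chi(x^i)=u_b(x^i)\text{ for all }i\in P_0\}.$$

The set $H$ is a coset of size $2N/2^{|P_0|}$, and it contains every $\psi_j$ with $b_j>0$. We have $|v(x^i)|\le1$ for $i\in P\setminus P_0$. For large $n$, we also have $|v|\le(1+\rho)/2$ on $\Omega^c$.

On $\Omega^c$ it follows that $|\varphi(v)-\varphi(u)|\le C|v-u|(|u|+|v|)$. By Cauchy–Schwarz, $m\mathbb E'|\varphi(v)-\varphi(u)|=O(\sqrt n)$. Put $D=m'\mathbb E'\varphi(v)$. Then $|P|\ln2+D$ differs from the left side of (9) by $o(n)$. Since $m=O(sn)$, there is a constant $c_0>0$ such that

$$\frac{m\,2^{|P|}e^D}{N}\le e^{-c_0n}.\tag{10}$$

*Step 3: ruling out a certificate.* We need two facts about the remaining samples.

**Lemma 2:** W.h.p. there is a probability measure $\nu$ on $H$ such that

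$$\sum_{i\notin P_0}\big(\mathbb E_{\chi\sim\nu}\chi(x^i)-v(x^i)\big)^2\le e^{-cn}.$$

**Lemma 3:** W.h.p. the following holds for all $\lambda\in\mathbb R^m$. Suppose that $G(\chi)=1-\lambda[\chi]$ is nonnegative on $H$ and has mean $\bar G>0$ there. Then there is $w\in\mathbb R^m$, vanishing on $P_0$, with $\|w\|_2\le n^2$ and

$$G(\chi)=\bar G\,(1-w[\chi])\quad\text{for all }\chi\in H.$$

Suppose both conclusions hold and $\lambda$ satisfies (6). Then $G=1-\lambda[\cdot]$ is nonnegative on $\Gamma$ and vanishes exactly at $\psi_1,\dots,\psi_s$. By (10), $|H|>s$, so $\bar G>0$. Take $w$ from Lemma 3.

Averaging $G(\psi_j)=0$ with weights $b_j$ gives $w[u_b]=1$, so $w[v]=1+\tau$. Averaging $G\ge0$ under $\nu$ and applying Cauchy–Schwarz now gives

$$0\le1-\mathbb E_{\chi\sim\nu}w[\chi]\le-\tau+n^2e^{-cn}.$$

This is false for large $n$, which proves (a).

### B. Recovery above the threshold.

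Set aside four batches of $k=\lceil sn^{3/4}\rceil$ samples each. Fix an integer $B$ with $(1+\epsilon)(1-1/B)\ge1+\epsilon/2$. From the other samples, form a main batch whose size $m_1=(1-o(1))m$ is divisible by $B$.

*Step 1: an approximate certificate.* Put $t=m_1\theta=\Theta(n)$. Let $\lambda^0_i=g(x^i)/t$ on the main batch, and $\lambda^0_i=0$ elsewhere. Since $|g|\le C|u|$, Lemma 1 shows that $\lambda^0[\psi_j]$ has mean $1$ and variance $O(1/n)$. Thus w.h.p.

$$\|\mathbf 1-\lambda^0[\psi]\|_2\le n^{-1/3}\sqrt s.\tag{11}$$

For $\chi\in\Gamma'$, the product $\prod_i(1+\rho u(x^i)\chi(x^i))$ over the main batch has mean exactly $1$, because $\mathbb E[u\chi]=0$. So w.h.p. these products sum to at most $nN$.

By (8), the product for $\chi$ equals $\exp\big(t\lambda^0[\chi]-\sum_i\ln\cosh g(x^i)\big)$. The sum in this exponent has mean $\rho t-m_1R_\rho$ and variance $O(n)$. By (7), $m_1R_\rho\ge(1+\epsilon/2-o(1))\ln(N/s)$. Therefore, w.h.p.,

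$$\sum_{\chi\in\Gamma'}e^{t(\lambda^0[\chi]-\rho)}\le Ne^{-m_1R_\rho+o(n)}\le se^{-cn}.$$

Let $V=\{J\notin S:|\lambda^0[\chi_J]|>\rho\}$. For $y\ge\rho$ and $t\ge2$ we have $(1+y)^2\le4e^{t(y-\rho)}$. Hence

$$|V|\le\sum_{J\in V}\big(1+|\lambda^0[\chi_J]|\big)^2\le4se^{-cn}.\tag{12}$$

*Step 2: three rounds of golfing.* Let $h$ be a polynomial determined by the batches used so far, with at most $2s$ monomials and $\|h\|_2\le\gamma\sqrt s$. Then $\|h\|_\infty\le\sqrt2\gamma s$. Let $\eta_i=h(x^i)/k$ on the next batch, and $\eta_i=0$ elsewhere.

Consider any $N$ functions $z$ that are bounded by $L$ and determined by the earlier batches. Bernstein's inequality and a union bound show that w.h.p. all of them satisfy

$$|\eta[z]-\mathbb E[hz]|\le CL\gamma\big(\sqrt{sn/k}+sn/k\big)\le CL\gamma n^{1/4}.\tag{13}$$

Also, $\|\eta[\psi]-\mathbb E[h\psi]\|_2^2$ has expectation at most $\gamma^2s^2/k$. So w.h.p.

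$$\|\eta[\psi]-\mathbb E[h\psi]\|_2\le\gamma n^{-1/3}\sqrt s.\tag{14}$$

Starting from $\lambda=\lambda^0$, replace $\lambda$ by $\lambda+\eta$ three times, each time with $h=\sum_j(1-\lambda[\psi_j])\psi_j$. By (11) and (14), we can take $\gamma=n^{-1/3},n^{-2/3},n^{-1}$ in turn. By (13) and (14), the result $\lambda^1$ satisfies

$$\|\mathbf 1-\lambda^1[\psi]\|_2\le n^{-4/3}\sqrt s,\qquad\max_{\chi\in\Gamma'}|\lambda^1[\chi]-\lambda^0[\chi]|=O(n^{-1/12}).\tag{15}$$

*Step 3: an exact correction.* To obtain equality on $S$, we reuse the main batch.

**Lemma 4:** W.h.p. there is a linear map $T:\mathbb R^s\to\mathbb R^m$, depending only on the main batch and with values supported on it, such that $(Tr)[\psi]=r$ for all $r$, and

$$|(T\psi(x))[\chi]|\le Cn\quad\text{for all }x\in\{-1,1\}^n,\ \chi\in\Gamma'.$$

In particular, $A_S$ is injective. On the fourth batch, form $\eta$ from

$$h=\sum_j(1-\lambda^1[\psi_j])\psi_j-\sum_{J\in V}\lambda^1[\chi_J]\chi_J .$$

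By (12) and (15), this polynomial has at most $2s$ monomials, and we can take $\gamma=2n^{-4/3}$. Set

$$\lambda=\lambda^1+\eta-T\big(\eta[\psi]-\mathbb E[h\psi]\big).$$

Then $\lambda[\psi]=\mathbf 1$. For $J\notin S$, let $z_J(x)=\chi_J(x)-(T\psi(x))[\chi_J]$. These functions depend only on the main batch and are bounded by $Cn$. Since $T$ is linear,

$$\lambda[\chi_J]=\big(\lambda^1[\chi_J]+\mathbb E[h\chi_J]\big)+\big(\eta[z_J]-\mathbb E[hz_J]\big).$$

The first bracket vanishes for $J\in V$, and otherwise has absolute value at most $\rho+o(1)$. The second is $O(n^{-1/12})$ by (13). Thus (6) holds for large $n$, which proves (b). ∎

## V. Discussion.

For $s\le N^{\delta_*}$, the number of samples that basis pursuit needs is given by the $s$-dimensional convex program (2). For a junta, $R(f)$ depends only on the hidden function, and the threshold is linear in $n$. This is a statement about program (3): for fixed $d$, exhaustive search identifies a $d$-junta from $O(\log n)$ samples.

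Failure in Theorem 1(a) includes non-uniqueness, and it has to. A conjunction has Fourier $\ell_1$ norm $1$, so it is one of the minimizers as soon as a positive example is seen.

Two questions remain open here. For $s>N^{\delta_*}$, Theorem 1 gives the threshold whenever $m^*(f)\ge s\ln s$, and otherwise only places it between these two numbers. We also have not determined the exact error of the noisy program of [1].

## Appendix

### A. Proof of Theorem 2.

The power series of $\varphi$ gives $\varphi(t)\le t^2/2+(\ln2-\frac12)t^4$. Taking $u_a=p$ proves the upper bound in (4).

For the lower bound, convex duality gives $\varphi(u_a)\ge u_ap-\ln\cosh p$. We have $\mathbb E[u_ap]=1/s$ for every $a$. For $|t|\le1$,

$$\ln\cosh t\le\frac{t^2}2-\frac{t^4}{12}+\frac{t^6}{45}\le\frac{t^2}2-\frac{t^4}{18}.$$

Hence $R\ge1/(2s)+\mathcal E(f)/(18s)$.

Suppose $R=(\ln2)/s$. Since $\varphi(t)<t^2\ln2$ for $0<|t|<1$, the function $p$ takes values in $\{0,\pm1\}$. The function $p\psi_1$ is the average of the $\psi_j\psi_1$, one of which is the constant $1$. It is therefore the indicator of the set where all $\psi_j\psi_1$ equal $1$. This nonzero indicator is also the average of the subgroup that the $\psi_j\psi_1$ generate. By uniqueness of the Fourier expansion, that subgroup equals $\{\psi_j\psi_1\}_{j\le s}$.

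Conversely, if the $\psi_j$ form a coset, they all agree on a set of measure $1/s$. On this set $|u_a|=1$ for every $a$, so $R\ge(\ln2)/s$. ∎

### B. Proof of Lemma 1.

We have $\rho^2\mathbb Eu^2/2\le R_\rho\le\mathbb E\varphi(\rho p)\le\rho^2(\ln2)/s$. Also $\mathbb Eu^2=\sum_ja_j^2\ge1/s$. Since $\rho u^2\le gu\le Cu^2$, it follows that $\theta=\Theta(1/s)$.

First-order optimality of $a$ gives $\mathbb E[g\psi_j]\ge\theta$, with equality whenever $a_j>0$. By (8) and $\ln(1+y)\le y$,

$$\mathbb E[g\psi_j]=\mathbb E\ln(1+\rho u\psi_j)+\rho\theta-R_\rho<\rho a_j+\theta.$$

So no $a_j$ vanishes, and equality holds for all $j$. Finally, $|g-\rho u|\le Cu^2$ gives $\rho a_j\le\theta+C\,\mathbb Eu^2=O(1/s)$. ∎

### C. Proof of Lemma 2.

Start from the Riesz product

$$\mu(\chi)=\frac1{2N}\prod_{i\in P_0}\big(1+u_b(x^i)\chi(x^i)\big)\prod_{i\in P\setminus P_0}\big(1+v(x^i)\chi(x^i)\big).$$

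By affine independence, $\mu$ is a probability measure on $H$, and $\mathbb E_\mu\chi(x^i)=v(x^i)$ for $i\in P\setminus P_0$. Its largest atom satisfies $\mu_*\le2^{|P|}/N$. With $M=e^{D+c_0n/2}$, inequality (10) gives

$$m\mu_*M\le e^{-c_0n/2}.\tag{16}$$

Call the remaining samples $y_1,\dots,y_{m'}$. Their density is at most $8$, so Parseval's identity gives

$$\mathbb E'\Big(\sum_{\chi\in\Gamma}d_\chi\chi\Big)^2\le16\sum_\chi d_\chi^2,\qquad\sum_{\chi\in\Gamma}(\mathbb E'[h\chi])^2\le16\,\mathbb E'h^2\tag{17}$$

for all coefficients $d_\chi$ and functions $h$. Note also that $m\mathbb E'v^2=O(n)$, and hence $D=O(n)$.

*The weights.* Fix a constant $\kappa\in(0,1)$ with $2\kappa D\le c_0n/4$. On $\Omega^c$, write $(1\pm v)^{1+\kappa}=h_0\pm h_1$. Then $|h_1|\le2|v|$. The inequalities $e^y\le1+y+y^2$ for $y\le1$ and $(1+y)\ln^2(1+y)\le y^2$ give

$$h_0\le1+\kappa\varphi(v)+\kappa^2v^2\le1+\kappa(1+2\kappa)\varphi(v).$$

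Let $\beta_\chi=\mathbb E'[v\chi]$. Call $\chi$ *regular* if both $|\beta_\chi|$ and $|\mathbb E'[h_1\chi]|$ are at most $1/(2m)$. By (17), only $O(mn)$ elements are irregular. By (16), their $\mu$-mass is at most $e^{-cn}$. All sums over $\chi$ in the rest of this proof run over regular elements.

For each regular $\chi$, the process

$$W_{\chi,l}=\prod_{i\le l}\frac{1+v(y_i)\chi(y_i)}{1+\beta_\chi}$$

is a positive martingale of mean $1$. Its final value $W_\chi=W_{\chi,m'}$ satisfies

$$M^{-\kappa}\,\mathbb EW_\chi^{1+\kappa}\le CM^{-\kappa}e^{\kappa(1+2\kappa)D}\le Ce^{-\kappa c_0n/4}.\tag{18}$$

Let $F(y)=y/(1+y/M)$. For $y\ge0$,

$$F(y)^2\le My,\qquad y-F(y)=\frac{y^2}{M+y}\le M^{-\kappa}y^{1+\kappa}.\tag{19}$$

We take $\nu(\chi)=\mu(\chi)F(W_\chi)/Z$ on the regular elements, where $Z$ is the normalizing constant.

*The normalization and the samples in $P$.* We claim that every fixed $\phi:\Gamma\to[-1,1]$ satisfies

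$$\mathbb E\Big|\sum_\chi\mu(\chi)\phi(\chi)F(W_\chi)-\mathbb E_\mu\phi\Big|\le e^{-cn}.\tag{20}$$

Let $\zeta_\chi$ be the first $l$ with $W_{\chi,l}>M$, or $\infty$ if there is none. Consider the martingale $\sum_\chi\mu(\chi)\phi(\chi)W_{\chi,l\wedge\zeta_\chi}$. It starts within $e^{-cn}$ of $\mathbb E_\mu\phi$. Its $l$th increment is $v(y_l)\sum_\chi d_\chi\chi(y_l)$ minus the conditional mean of this quantity, where

$$d_\chi=\frac{\mu(\chi)\phi(\chi)W_{\chi,l-1}1_{\{\zeta_\chi\ge l\}}}{1+\beta_\chi}.$$

Since $d_\chi^2\le4\mu_*M\mu(\chi)W_{\chi,l-1}$, (17) bounds the variance of this increment by $C\mu_*M$. By (16), the total variance is at most $e^{-cn}$.

Next, optional stopping gives

$$\mathbb E|W_\chi-W_{\chi,m'\wedge\zeta_\chi}|\le2\,\mathbb E\big[W_{\chi,\zeta_\chi};\,\zeta_\chi\le m'\big]\le2M^{-\kappa}\mathbb EW_\chi^{1+\kappa}.$$

By (18) and (19), removing the stopping and then replacing $W_\chi$ by $F(W_\chi)$ each cost at most $e^{-cn}$ in expectation. This proves (20).

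Apply (20) to $\phi=1$ and to the at most $n$ functions $\phi(\chi)=\chi(x^i)$, $i\in P\setminus P_0$. By Markov's inequality, w.h.p. $|Z-1|\le e^{-cn}$, and the indices in $P\setminus P_0$ contribute at most $e^{-cn}$ to the sum in the lemma.

*The remaining samples.* Fix $i\le m'$, and abbreviate $v_i=v(y_i)$ and $\chi_i=\chi(y_i)$. Write $W_\chi=U_\chi(1+v_i\chi_i)$, where $U_\chi$ does not depend on $y_i$. Put $\xi_\chi=U_\chi/(M+U_\chi)\in[0,1]$. Using $\chi_i^2=1$, we obtain

$$F(W_\chi)(\chi_i-v_i)=F(U_\chi)\frac{(1-v_i^2)\chi_i}{1+\xi_\chi v_i\chi_i}=F(U_\chi)\frac{1-v_i^2}{1-\xi_\chi^2v_i^2}\,(\chi_i-\xi_\chi v_i).$$

Summing against $\mu$ gives $Z(\mathbb E_\nu\chi_i-v_i)=X_i-Y_i$, where

$$X_i=(1-v_i^2)\sum_{l\ge0}v_i^{2l}\sum_\chi\mu(\chi)F(U_\chi)\xi_\chi^{2l}\chi_i,\qquad|Y_i|\le|v_i|\sum_\chi\mu(\chi)U_\chi\xi_\chi.$$

The coefficients of $\chi_i$ in the inner sum of $X_i$ do not depend on $y_i$. By (17), (19) and $\mathbb EU_\chi\le2$, that sum has second moment at most $C\mu_*M$. Since $|v_i|\le(1+\rho)/2$, Minkowski's inequality gives $\mathbb EX_i^2\le C\mu_*M$. By (16), w.h.p. $\sum_iX_i^2\le e^{-cn}$.

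For $Y_i$, we use (19) and $U_\chi\le CW_\chi$ to get

$$|Y_i|\le C|v_i|\cdot M^{-\kappa}\sum_\chi\mu(\chi)W_\chi^{1+\kappa}.$$

The last factor does not depend on $i$, and w.h.p. it is at most $e^{-cn}$ by (18). Also w.h.p. $\sum_iv_i^2\le n^2$. Hence $\sum_iY_i^2\le e^{-cn}$, which completes the proof. ∎

### D. Proof of Lemma 3.

The set $H$ is a coset of $H_0=\{\chi\in\Gamma:\chi(x^i)=1\text{ for all }i\in P_0\}$. Put two points $x,y$ in the same *class* if $\chi(x)=\chi(y)$ for all $\chi\in H_0$. Call a class *trivial* if every $\chi\in H_0$ equals $1$ on it. The points indexed by $P_0$ lie in the trivial class.

Only $2^{|P_0|}$ characters of $\Gamma$ are trivial on $H_0$, and distinct points define distinct characters. So each class has at most $2^{|P_0|}$ points. By (10), the probability that $d$ given classes are all hit by the samples outside $P$ is at most

$$\big(8m2^{|P|}/N\big)^d\le2^{-d}.\tag{21}$$

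For $t\in\{1,2^{-1},\dots,2^{-n}\}$, let $L_t=\lceil8(n+1)/t^2\rceil$. If $\tilde h$ is an average of $L_t$ elements of $H$, then $|\tilde h|$ is constant on classes. Let $\mathcal B_t(\tilde h)$ be the set of nontrivial classes, not hit by $P$, on which $|\tilde h|>t/2$. There are at most $2^{(n+1)L_t}$ such sets for each $t$. By (21) and a union bound, w.h.p. every such set whose classes are all hit by the sample satisfies

$$|\mathcal B_t(\tilde h)|\le(n+1)L_t+n=O(n^2/t^2).\tag{22}$$

Assume this event, which does not depend on $\lambda$.

Consider the evaluations $\chi\mapsto\chi(x)$ as functions on $H$. They are constant for $x$ in the trivial class, and otherwise have mean zero. They agree up to sign within a class and are orthogonal across classes. Merging terms, we can therefore write $G/\bar G=1-w[\cdot]$ on $H$, where $w$ is supported on one sample from each nontrivial class that is hit.

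The function $G/\bar G$ is a probability density on $H$. Let $h(x)$ be the mean of $\chi(x)$ under this density. By orthogonality, $|h|=|w_i|$ on the class of a chosen sample $x^i$, and $h=0$ on nontrivial classes that are not hit. In particular, $|w_i|\le1$.

Draw $L_t$ independent elements from this density. By Hoeffding's inequality and a union bound over the cube, their average $\tilde h$ satisfies $\|\tilde h-h\|_\infty<t/2$ with positive probability. Fix such an $\tilde h$. Every class in $\mathcal B_t(\tilde h)$ is hit, because $h\ne0$ on it. Moreover, $\mathcal B_t(\tilde h)$ contains every class with $|w_i|\ge t$, apart from at most $n$ classes hit by $P$.

By (22), $\#\{i:|w_i|\ge t\}=O(n^2/t^2)$. Summing over the dyadic values of $t$ gives $\|w\|_2^2\le O(n^3)+m4^{-n}\le n^4$ for large $n$. ∎

### E. Proof of Lemma 4.

Split the main batch into $B$ blocks of size $\ell=m_1/B$. On block $b$, with points $y_1,\dots,y_\ell$, run the Kaczmarz iteration from $r_0=r\in\mathbb R^s$:

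$$\lambda_i=\frac{\langle r_{i-1},\psi(y_i)\rangle}s,\qquad r_i=r_{i-1}-\lambda_i\psi(y_i).$$

Define linear maps by $K_br=(\lambda_i)_i$, extended by zero outside the block, and $\Pi_br=r_\ell$. Each step is an orthogonal projection, and $\mathbb E[\psi\psi^T]$ is the identity. Hence

$$(K_br)[\psi]=r-\Pi_br,\qquad\|\Pi_b\|\le1,\qquad\mathbb E\|\Pi_br\|_2^2=(1-1/s)^\ell\|r\|_2^2.\tag{23}$$

Fix $r$ and $\chi\in\Gamma'$. Since $\mathbb E[\psi\chi]=0$, the terms $\lambda_i\chi(y_i)$ are martingale differences. They are bounded by $\sigma=\|r\|_2/\sqrt s$, and their conditional variances sum to at most $\ell\sigma^2/s=O(n\sigma^2)$. Freedman's inequality [17] bounds the probability that their sum exceeds $y\sigma$ in absolute value by $2\exp\big(-y^2/(2\ell/s+2y/3)\big)$. For a large enough $C$, therefore,

$$\mathbb P\big(|(K_br)[\chi]|>Cn\|r\|_2/\sqrt s\big)\le N^{-3}.\tag{24}$$

Extend $K_b$ and $\Pi_b$ periodically in $b$, and let $Q_b=\Pi_{b-1}\cdots\Pi_{b-B+1}$. This matrix is independent of block $b$. By (23) and the choice of $B$, its Frobenius norm satisfies

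$$\mathbb E\|Q_b\|_F^2\le s\,e^{-(1-1/B)m_1/s}\le s\,e^{-(1+\epsilon/3)\max\{m^*(f)/s,\ \ln s\}}\le e^{-cn}.$$

So w.h.p. $\|Q_b\|_F\le1/2$ for all $b$. On this event, the series

$$T=\sum_{b\ge1}K_b\Pi_{b-1}\cdots\Pi_1$$

converges geometrically. Telescoping (23) gives $(Tr)[\psi]=r$.

For each $b\le B$, condition on the other blocks. Apply (24) to the $N$ vectors $\Pi_{b-1}\cdots\Pi_1\psi(x)$ and to the $s$ columns of $Q_b$, for all $\chi\in\Gamma'$. There are $O(N^2)$ events, so w.h.p. all the resulting bounds hold.

The first family of bounds shows that the terms with $b\le B$ contribute $O(n)$ to $(T\psi(x))[\chi]$. The second family, with Cauchy–Schwarz, gives

$$|(K_bQ_br)[\chi]|\le Cn\|Q_b\|_F\|r\|_2/\sqrt s$$

simultaneously for all $r\in\mathbb R^s$, including vectors that depend on block $b$. For $b>B$, the $b$th term of $T\psi(x)$ is $K_bQ_br$ with $r=\Pi_{b-B}\cdots\Pi_1\psi(x)$. This vector has norm at most $2^{-\lfloor(b-B)/B\rfloor}\sqrt s$. These terms therefore also contribute $O(n)$ in total. ∎
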